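\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mnorm}[2]{|\!|\!| #1 |\!|\!|_{\mathrm{#2}}}
\newcommand{\nuc}[1]{\mnorm{#1}{N}}
\newcommand{\fro}[1]{\mnorm{#1}{F}}
\newcommand{\op}[1]{\mnorm{#1}{op}}
\newcommand{\ip}[2]{\langle\!\langle #1,\, #2\rangle\!\rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Xop}{\mathfrak{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Mp}{{\mathbb{M}^\perp}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ts}{\Theta^\star}
\newcommand{\Gs}{\Gamma^\star}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\Ghat}{\widehat{\Gamma}}

\title{\bf Noisy matrix decomposition without cone conditions:\\
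A short proof of the oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Agarwal,
Negahban and Wainwright on noisy matrix decomposition. The theorem bounds
the Frobenius error of a convex program that separates a nearly low-rank
matrix from a second structured matrix, given noisy linear measurements of
their sum. Our proof has the full generality of the original: any
decomposable regularizer, any noise matrix, approximate structure in both
components, and restricted strong convexity with a non-zero tolerance. It
dispenses with the splitting of the low-rank error, the decomposability of
the nuclear norm, and the cone condition. Instead, we rotate the polar
factor of the error in at most $2r$ dimensions, after which the theorem
reduces to two scalar inequalities. The only tools are the singular value
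decomposition and the triangle, H\"older and Cauchy--Schwarz inequalities,
and all constants are explicit.
\end{abstract}

\section{Introduction}

Consider the task of estimating two matrices
$\Ts,\Gs\in\real^{d_1\times d_2}$ from the observation
\begin{equation}\label{EqnModel}
Y=\Xop(\Ts+\Gs)+W,
\end{equation}
where $\Xop:\real^{d_1\times d_2}\to\real^{n_1\times n_2}$ is a known
linear operator and $W$ is noise. The matrix $\Ts$ is close to having low
rank, while $\Gs$ has structure of another kind, such as few large entries
or few large columns. Robust principal component analysis, factor analysis
and multi-task regression all lead to models of this form.

Early work on the problem~\cite{CSPW,CLMW,XCS} gave recovery guarantees
under incoherence conditions on the singular vectors of $\Ts$. Agarwal,
Negahban and Wainwright~\cite{ANW} replaced incoherence by a bound on the
``spikiness'' of $\Ts$. Their main result, Theorem~1 of that paper, is a
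deterministic oracle inequality for penalized least squares. It is proved
within the framework of Negahban et al.~\cite{NRWY}. The error in the
low-rank component is split in two, following Recht et al.~\cite{RFP}.
Optimality of the estimate then confines the pieces to a cone-like set, and
the loss is shown to be curved on this set. A second appeal to optimality
gives the bound. The same framework underlies the textbook
account~\cite[Section~10.7]{Wai} and the superposition models of Yang and
Ravikumar~\cite{YR}. Analyses of related estimators under other
assumptions~\cite{BLT,GB,Tho} are also organized around cones.

Our contribution is a direct proof of this oracle inequality under its
original hypotheses. The proof follows a single quantity, the prediction
error plus the penalty evaluated at the estimation error. One use of
optimality bounds this quantity from above, and one use of restricted strong
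convexity bounds it from below. The upper bound needs the fact that, at a
nearly low-rank matrix, the triangle inequality for the nuclear norm is
nearly an equality. We prove this fact from scratch by a rotation.

Section~\ref{SecSetup} describes the estimator. Section~\ref{SecMain}
states the theorem and explains which ideas come from earlier work.
Section~\ref{SecProofs} contains the entire proof, and
Section~\ref{SecDiscuss} has some closing comments. The appendix sharpens
one constant and is not needed for the theorem.

\paragraph{Notation:}
Let $d=\min\{d_1,d_2\}$, and let $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ be the
singular values of $A\in\real^{d_1\times d_2}$. We write $\nuc{A}$,
$\fro{A}$ and $\op{A}$ for the nuclear, Frobenius and operator norms. The
inner product is $\ip{G}{A}=\operatorname{trace}(G^TA)$, and $\Xop^*$ is the
adjoint of $\Xop$. Expanding $A$ in its singular value decomposition (SVD)
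gives H\"older's inequality $\ip{G}{A}\le\op{G}\nuc{A}$. The orthogonal
projection of $A$ onto a subspace $\M$ of matrices is denoted by $A_\M$.

\section{The convex relaxation}\label{SecSetup}

Let $\Reg$ be a norm on $\real^{d_1\times d_2}$, with dual norm
$\Reg^*(U)=\sup_{\Reg(V)\le1}\ip{U}{V}$, and set
$\kappa=\sup_{V\ne0}\fro{V}/\Reg^*(V)$. For regularization parameters
$\lambda,\mu>0$, define the penalty
\[
\Pen(\Theta,\Gamma)=\lambda\nuc{\Theta}+\mu\,\Reg(\Gamma).
\]
Given a spikiness level $\alpha\ge0$, the estimator of~\cite{ANW} is any
solution $(\That,\Ghat)$ of
\begin{equation}\label{EqnProg}
\min_{(\Theta,\Gamma)}\Big\{\frac12\fro{Y-\Xop(\Theta+\Gamma)}^2
+\Pen(\Theta,\Gamma)\Big\}
\qquad\text{subject to}\quad\Reg^*(\Theta)\le\frac{\alpha}{\kappa}.
\end{equation}

\begin{example}[Sparse entries and sparse columns]\label{ExaNorms}
If $\Reg$ is the sum of the absolute values of the entries, then
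$\kappa=\sqrt{d_1d_2}$, and the constraint bounds each entry of $\Theta$ in
absolute value by $\alpha/\sqrt{d_1d_2}$. If $\Reg$ is the sum of the
Euclidean norms of the columns, then $\kappa=\sqrt{d_2}$, and the constraint
bounds the norm of each column of $\Theta$ by $\alpha/\sqrt{d_2}$.
\hfill$\clubsuit$
\end{example}

\section{Main result and its consequences}\label{SecMain}

The theorem makes one assumption on the regularizer and one on the
observation operator. We recall both in the form used in~\cite{ANW}.

\subsection{Decomposability and restricted strong convexity}

\begin{definition}
The norm $\Reg$ is \emph{decomposable} with respect to a subspace $\M$ if
$\Reg(U+V)=\Reg(U)+\Reg(V)$ whenever $U\in\M$ and $V\in\Mp$. The
\emph{compatibility constant} of $\M$ is
\[
\Psi=\sup\{\Reg(U):U\in\M,\ \fro{U}\le1\}.
\]
\end{definition}

\begin{definition}
The operator $\Xop$ satisfies \emph{restricted strong convexity} (RSC) with
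curvature $\gamma>0$ and tolerance $\tau\ge0$ if
\begin{equation}\label{EqnRSC}
\frac12\fro{\Xop(\Delta)}^2\ge\frac{\gamma}{2}\fro{\Delta}^2
-\tau\,\Phi^2(\Delta)\qquad\text{for all }\Delta\in\real^{d_1\times d_2},
\end{equation}
where $\Phi(\Delta)=\inf_{\Theta+\Gamma=\Delta}\Pen(\Theta,\Gamma)/\lambda$.
\end{definition}

\subsection{The bound for general regularizers and noise}

The bound has one term for each component and one for the tolerance:
\begin{align*}
\K_{\Ts}&=\frac{\lambda^2}{\gamma^2}
\Big\{r+\frac{\gamma}{\lambda}\sum_{j>r}\sigma_j(\Ts)\Big\},\\
\K_{\Gs}&=\frac{\mu^2}{\gamma^2}
\Big\{\Psi^2+\frac{\gamma}{\mu}\Reg(\Gs_\Mp)\Big\},\\
\K_\tau&=\frac{\tau}{\gamma}
\Big\{\sum_{j>r}\sigma_j(\Ts)+\frac{\mu}{\lambda}\Reg(\Gs_\Mp)\Big\}^2.
\end{align*}

\begin{theorem}[Agarwal, Negahban and Wainwright]\label{ThmMain}
In the model~\eqref{EqnModel}, assume that $\Reg^*(\Ts)\le\alpha/\kappa$,
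that $\Xop$ satisfies the RSC condition~\eqref{EqnRSC}, and that
\begin{equation}\label{EqnPar}
\lambda\ge4\op{\Xop^*(W)},\qquad
\mu\ge4\,\Reg^*(\Xop^*(W))+\frac{4\gamma\alpha}{\kappa}.
\end{equation}
Take any $r\in\{1,\dots,d\}$ and any subspace $\M$ with respect to which
$\Reg$ is decomposable, such that
\begin{equation}\label{EqnTol}
128\,\tau r<\frac{\gamma}{4},\qquad
64\,\tau\Big(\Psi\frac{\mu}{\lambda}\Big)^2<\frac{\gamma}{4}.
\end{equation}
Then every solution of the program~\eqref{EqnProg} satisfies
\begin{equation}\label{EqnBound}
\fro{\That-\Ts}^2+\fro{\Ghat-\Gs}^2
\le128\,\K_{\Ts}+64\,\K_{\Gs}+256\,\K_\tau.
\end{equation}
\end{theorem}

\paragraph{Remarks:}
This is Theorem~1 of~\cite{ANW}, with values supplied for its three
universal constants. The proof uses somewhat less than is assumed. It needs
only
\[
\lambda\ge2\op{\Xop^*(W)}
\qquad\text{and}\qquad
\mu\ge\max\{2\Reg^*(\Xop^*(W)),\,4\gamma\alpha/\kappa\},
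\]
and it applies to any feasible pair whose objective value is at most that of
$(\Ts,\Gs)$.

\subsection{Results for entrywise and columnwise sparsity}

\begin{corollary}
Let $\Reg$ be the entrywise (respectively, columnwise) norm of
Example~\ref{ExaNorms}. Assume that $\Reg^*(\Ts)\le\alpha/\kappa$, that RSC
holds with $\tau=0$, and that $(\lambda,\mu)$ satisfy~\eqref{EqnPar}. If
$\Ts$ has rank at most $r\in\{1,\dots,d\}$ and $\Gs$ has at most $s$
non-zero entries (respectively, columns), then
\[
\fro{\That-\Ts}^2+\fro{\Ghat-\Gs}^2
\le\frac{128\lambda^2r+64\mu^2s}{\gamma^2}.
\]
\end{corollary}

\paragraph{Remarks:}
To obtain this from Theorem~\ref{ThmMain}, let $\M$ consist of the matrices
supported on the non-zero entries (respectively, columns) of $\Gs$. Then
$\Reg$ is decomposable, $\Gs_\Mp=0$, and $\Psi^2\le s$ by the
Cauchy--Schwarz inequality. For random noise, it remains only to
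check~\eqref{EqnPar} by tail bounds. For those bounds, and for the separate
minimax lower bounds, see~\cite{ANW}.

\subsection{Comparison to earlier proofs}

\paragraph{Steps that are removed:}
The proof in~\cite{ANW} rests on two lemmas. The first has three parts, and
it imports three results: the error splitting of Recht et al.~\cite{RFP},
the decomposability of the nuclear norm, and the cone lemma of Negahban et
al.~\cite{NRWY}. The second uses the resulting cone condition to convert RSC
into curvature for the pair of errors. We use none of the three imported
results, and we do not reprove them in another form. The low-rank error is
never projected or split, no restricted set of directions is defined, and
optimality is invoked once.

\paragraph{Ideas that are borrowed:}
The use of spikiness to bound the inner product of the two errors is taken
from~\cite{ANW}, and Lemma~\ref{LemReverse}(b) below is the usual
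calculation for decomposable norms~\cite{NRWY}. Bounding the prediction
error together with the penalty of the error is a familiar device for the
Lasso~\cite{BRT}. As a statement, Lemma~\ref{LemReverse}(a) is not new
either. It can be deduced from Mirsky's singular value
inequality~\cite{Mir}, which Oymak et al.~\cite{OMFH} used to simplify
recovery conditions for low-rank matrices. Our argument needs no
perturbation inequality for singular values. Like Lecu\'e and
Mendelson~\cite{LM}, we look for one linear functional that nearly attains
the norm of both the target and the error. Such a functional is usually
assembled from two blocks, one coming from a two-sided projection of the
error (e.g.,~\cite{CR}). We obtain it instead by rotating the polar factor
of the whole error. We know of no earlier use of this construction for the
present purpose, although it is elementary enough to be folklore.

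\section{Proofs}\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmMain}}

We need one lemma, which reverses the triangle inequality for each of the
two norms.

\begin{lemma}\label{LemReverse}
Let $r\in\{1,\dots,d\}$, and let $\Reg$ be decomposable with respect to
$\M$. For all matrices $\Theta,\Gamma,A,B\in\real^{d_1\times d_2}$:
\begin{enumerate}
\item[(a)] $\nuc{\Theta+A}\ge\nuc{\Theta}+\nuc{A}
-2\sqrt{2r}\,\fro{A}-2\sum_{j>r}\sigma_j(\Theta)$.
\item[(b)] $\Reg(\Gamma+B)\ge\Reg(\Gamma)+\Reg(B)
-2\Psi\,\fro{B}-2\,\Reg(\Gamma_\Mp)$.
\end{enumerate}
\end{lemma}

\noindent Its proof is in Section~\ref{SecLemma}. Write $A=\That-\Ts$ and
$B=\Ghat-\Gs$, and measure these errors by
\[
e=\big(\fro{A}^2+\fro{B}^2\big)^{1/2},\qquad
p=\fro{\Xop(A+B)}^2,\qquad q=\Pen(A,B).
\]
Also set
\[
S=(2\lambda^2r+\mu^2\Psi^2)^{1/2},\qquad
T=\lambda\sum_{j>r}\sigma_j(\Ts)+\mu\,\Reg(\Gs_\Mp).
\]

\paragraph{Upper bound on $p+q$:}
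The pair $(\Ts,\Gs)$ is feasible, so its objective value is at least that of
$(\That,\Ghat)$. Expanding the square, and then using H\"older's inequality
and~\eqref{EqnPar}, we get
\[
\frac p2+\Pen(\That,\Ghat)-\Pen(\Ts,\Gs)
\le\ip{\Xop^*(W)}{A}+\ip{\Xop^*(W)}{B}\le\frac q2.
\]
By Lemma~\ref{LemReverse} and the Cauchy--Schwarz inequality in $\real^2$,
the difference of penalties is at least $q-2(Se+T)$. Therefore
\begin{equation}\label{EqnUpper}
p+q\le4(Se+T).
\end{equation}

\paragraph{Lower bound on $p+q$:}
Since $\Phi(A+B)\le q/\lambda$, the RSC condition gives
$\gamma\fro{A+B}^2\le p+2\tau q^2/\lambda^2$. Since both $\That$ and $\Ts$
satisfy the constraint, we have $\Reg^*(A)\le2\alpha/\kappa$, and so
$2\gamma|\ip{A}{B}|\le(4\gamma\alpha/\kappa)\Reg(B)\le q$
by~\eqref{EqnPar}. Therefore
\begin{equation}\label{EqnLower}
\gamma e^2=\gamma\fro{A+B}^2-2\gamma\ip{A}{B}
\le p+q+\frac{2\tau}{\lambda^2}\,q^2.
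\end{equation}

\paragraph{Combining the bounds:}
Inequality~\eqref{EqnUpper} also implies $q^2\le32(S^2e^2+T^2)$, so
that~\eqref{EqnLower} yields
\[
\gamma e^2\le4Se+4T+\frac{64\tau}{\lambda^2}\big(S^2e^2+T^2\big).
\]
The sum of the two conditions~\eqref{EqnTol} reads
$64\tau S^2/\lambda^2<\gamma/2$. Moreover,
$4Se\le\gamma e^2/4+16S^2/\gamma$. Moving both multiples of $e^2$ to the
left, we conclude that
\[
e^2\le\frac{64S^2}{\gamma^2}+\frac{16T}{\gamma}
+\frac{256\,\tau T^2}{\gamma\lambda^2}
\le128\,\K_{\Ts}+64\,\K_{\Gs}+256\,\K_\tau,
\]
which is the bound~\eqref{EqnBound}. \qed

\subsection{Proof of Lemma~\ref{LemReverse}}\label{SecLemma}

\paragraph{Part (a):}
Transposing if necessary, assume that $d_1\ge d_2=d$. Take thin SVDs
$\Theta=\sum_{j=1}^d\sigma_ju_jv_j^T$ and $A=UDV^T$, where $D$ and $V$ are
$d\times d$. The polar factor $Z=UV^T$ satisfies $Z^TZ=I$ and
$\ip{Z}{A}=\nuc{A}$.

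The families $Zv_1,\dots,Zv_r$ and $u_1,\dots,u_r$ are each orthonormal, and
together they span a subspace $E\subseteq\real^{d_1}$ of dimension at most
$2r$. Completing each to an orthonormal basis of $E$, we obtain an
orthogonal matrix $O$ that is the identity on $E^\perp$ and satisfies
$OZv_j=u_j$ for $j\le r$. The matrix $(O-I)Z$ has rank at most $2r$ and
operator norm at most $2$, so $\fro{OZ-Z}\le2\sqrt{2r}$. Since $\op{OZ}=1$,
\begin{align*}
\nuc{\Theta+A}\ge\ip{OZ}{\Theta+A}
&=\sum_{j=1}^d\sigma_j\,u_j^TOZv_j+\ip{Z}{A}+\ip{OZ-Z}{A}\\
&\ge\sum_{j\le r}\sigma_j-\sum_{j>r}\sigma_j+\nuc{A}-2\sqrt{2r}\,\fro{A}.
\end{align*}
This is the claim, because
$\sum_{j\le r}\sigma_j=\nuc{\Theta}-\sum_{j>r}\sigma_j$.

\paragraph{Part (b):}
Decomposability and the triangle inequality give
\begin{align*}
\Reg(\Gamma+B)&=\Reg(\Gamma_\M+B_\M)+\Reg(\Gamma_\Mp+B_\Mp)\\
&\ge\Reg(\Gamma_\M)-\Reg(B_\M)+\Reg(B_\Mp)-\Reg(\Gamma_\Mp)\\
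&=\Reg(\Gamma)+\Reg(B)-2\,\Reg(B_\M)-2\,\Reg(\Gamma_\Mp),
\end{align*}
and $\Reg(B_\M)\le\Psi\fro{B_\M}\le\Psi\fro{B}$. \qed

\section{Discussion}\label{SecDiscuss}

We have derived the oracle inequality for noisy matrix decomposition from
the two scalar inequalities~\eqref{EqnUpper} and~\eqref{EqnLower}. Low rank
enters only through the rotation in Section~\ref{SecLemma}, which is the
matrix version of an evident fact about vectors: any sign vector can be made
to agree with the signs of an $r$-sparse vector, on its support, by changing
at most $r$ coordinates.

Beyond duality, the proof uses nothing about the two norms except
Lemma~\ref{LemReverse}. It therefore applies to any pair of norms that
satisfy inequalities of that form at $(\Ts,\Gs)$, decomposable or not. It
also controls other measures of error. By~\eqref{EqnUpper}, we have
$p+q\le\gamma e^2/4+16S^2/\gamma+4T$, so the sum
\[
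\fro{\Xop(\That+\Ghat-\Ts-\Gs)}^2+\lambda\nuc{\That-\Ts}
+\mu\,\Reg(\Ghat-\Gs)
\]
is at most $\gamma/2$ times the right-hand side of~\eqref{EqnBound}.

\appendix

\section{Refinement of Lemma~\ref{LemReverse}}

The factor $2\sqrt{2r}$ in part~(a) can be lowered to $2\sqrt r$ by building
$O$ from reflections, as in Householder's triangularization~\cite{Hou}. Set
$O_0=I$, and suppose that the orthogonal matrix $O_{j-1}$ maps $Zv_i$ to
$u_i$ for all $i<j$. Then $x=O_{j-1}Zv_j$ and $u_j$ are unit vectors
orthogonal to $u_1,\dots,u_{j-1}$. Let $H_j$ be the reflection in the
hyperplane $(x-u_j)^\perp$, or the identity if $x=u_j$. The matrix
$O_j=H_jO_{j-1}$ maps $Zv_i$ to $u_i$ for all $i\le j$. The final matrix
$O=O_r$ is the identity on a subspace of codimension at most $r$, so
$\fro{OZ-Z}\le2\sqrt r$, and the rest of the proof is unchanged. The new
factor is optimal: equality holds when $A=-\Theta$ and $\Theta$ has $r$
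singular values equal to one and the others equal to zero.

\end{document}
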